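# A Short Proof of Convergence for a Modified Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng, Wu, and Chao combined the proximal point algorithm in a complete CAT(0) space with a single-valued and a multivalued nonexpansive mapping. Their Δ-convergence theorem assumes that common solutions exist, that the multivalued mapping has compact convex values and sends each solution to a singleton, and that the weights and step sizes are bounded away from zero. We give a short, self-contained proof of the full theorem from one descent inequality and one minimization. Convexity of the values is not needed, and an example shows that their compactness cannot be dropped.

## 1. Introduction

Many optimization problems ask for a point that minimizes a cost and also satisfies fixed-point conditions. Complete CAT(0) spaces, which include Hilbert spaces, hyperbolic spaces, and complete metric trees, are a natural setting for such problems because their squared distance functions are strongly convex.

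Let $D$ be a nonempty closed convex subset of a complete CAT(0) space $(X,d)$, and let $f:D\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous. The resolvent of $f$, studied by Jost [1] and Mayer [2], is

$$
J_\mu x=\operatorname*{argmin}_{y\in D}\Big[f(y)+\frac1{2\mu}d^2(y,x)\Big],\qquad x\in X,\ \mu>0.
$$

Bačák [3] showed that the iteration $x_{n+1}=J_{\lambda_n}x_n$ Δ-converges to a minimizer if one exists and $\sum\lambda_n=\infty$. Leuştean, Nicolae, and Sipoş [4] gave a streamlined treatment of jointly firmly nonexpansive families of single-valued mappings. Suantai and Phuengrattana [5] combined the resolvent with a nonexpansive mapping $T$ and a multivalued nonexpansive mapping $S$. Following their work, Weng, Wu, and Chao [6] studied the scheme

$$
w_n=J_{\lambda_n}x_n,\qquad p_n\in Sw_n,\qquad x_{n+1}=\alpha_nx_n\oplus\beta_np_n\oplus\gamma_nTp_n. \tag{1}
$$

Their proof rests on seven quoted lemmas and on the nonexpansiveness of the resolvent.

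The purpose of this paper is to prove Theorems 1 and 2 of [6] without that apparatus. One descent inequality gives all the limits in Theorem 1. For Theorem 2, we minimize the limit of $d^2(x_n,\cdot)$ along an ultrafilter. If $z$ is the minimizer, then $J_\lambda z$, $Tz$, and some point of $Sz$ do at least as well as $z$, so all three equal $z$. Five of the seven lemmas become unnecessary, and the other two are replaced by the short lemmas of Section 2. The argument also avoids an estimate in [6] that fails in general CAT(0) spaces (Example 1). Remarks 1 and 2 compare the proofs and credit the classical ideas used here.

## 2. Preliminaries

Throughout, $X$ is a complete CAT(0) space. We write $(1-t)x\oplus ty$ for the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$. The only geometric fact needed is the defining inequality

$$
d^2((1-t)x\oplus ty,u)\le(1-t)d^2(x,u)+t\,d^2(y,u)-t(1-t)d^2(x,y). \tag{2}
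$$

For positive weights with $c_1+c_2+c_3=1$, a combination of three points is formed in two steps:

$$
c_1u_1\oplus c_2u_2\oplus c_3u_3=(1-c_3)m\oplus c_3u_3,\qquad m=\frac{c_1}{c_1+c_2}u_1\oplus\frac{c_2}{c_1+c_2}u_2. \tag{3}
$$

All proofs below apply whichever two points are combined first.

Let $CB(D)$ be the family of nonempty closed bounded subsets of $D$, with the Pompeiu–Hausdorff distance

$$
H(A,B)=\max\Big\{\sup_{x\in A}\operatorname{dist}(x,B),\ \sup_{y\in B}\operatorname{dist}(y,A)\Big\}.
$$

The triangle inequality gives $\operatorname{dist}(x,B)\le\operatorname{dist}(x,A)+H(A,B)$.

**Definition 1.** Mappings $T:D\to D$ and $S:D\to CB(D)$ are *nonexpansive* if $d(Tx,Ty)\le d(x,y)$ and $H(Sx,Sy)\le d(x,y)$, respectively, for all $x,y\in D$. Their fixed-point sets are $F(T)=\{x:Tx=x\}$ and $F(S)=\{x:x\in Sx\}$.

**Definition 2.** A bounded sequence $\{x_n\}$ *Δ-converges* to $z$ if $z$ is the unique asymptotic center of every subsequence $\{x_{n_k}\}$, that is, the unique minimizer on $X$ of $y\mapsto\limsup_k d(x_{n_k},y)$.

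We use the following standard facts about ultrafilters. Every infinite subset of $\mathbb N$ belongs to a free ultrafilter $\mathcal U$. Every sequence in a compact metric space, and hence every bounded real sequence, has a limit along $\mathcal U$, denoted by $\lim_{\mathcal U}$. These limits respect sums, continuous maps, and nonstrict inequalities. If $\{n_1<n_2<\cdots\}\in\mathcal U$, then $\lim_{\mathcal U}s_n$ is a cluster point of $\{s_{n_k}\}$. In particular, it equals the ordinary limit when that exists.

**Lemma 1.** *Let $g:X\to[0,\infty]$ be proper and lower semicontinuous, and suppose that*

$$
g((1-t)x\oplus ty)\le(1-t)g(x)+t\,g(y)-t(1-t)d^2(x,y) \tag{4}
$$

*for all $x,y\in X$ and $0<t<1$. Then $g$ has a unique minimizer $z$, and*

$$
g(z)+d^2(z,y)\le g(y)\qquad\text{for all }y\in X.
$$

*Proof.* Let $m=\inf g$. Taking $t=1/2$ gives $d^2(x,y)\le2(g(x)+g(y)-2m)$. Thus a minimizing sequence is Cauchy, and its limit $z$ satisfies $g(z)=m$. With $x=z$, the left side of (4) is at least $m$, so $m+(1-t)d^2(z,y)\le g(y)$. Let $t\to0$. ∎

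Suppose that $f$ attains its minimum, as it does in our theorems. Subtracting a constant, we assume from now on that $\min f=0$, and we put $f=\infty$ outside $D$. By (2), Lemma 1 applies to $g=2\mu f+d^2(x,\cdot)$. Hence $J_\mu:X\to D$ is well defined, and

$$
2\mu f(J_\mu x)+d^2(x,J_\mu x)+d^2(J_\mu x,y)\le2\mu f(y)+d^2(x,y)\qquad(x,y\in X). \tag{5}
$$

**Lemma 2.** *Let $v=c_1u_1\oplus c_2u_2\oplus c_3u_3$ with all $c_i\ge a>0$, and let $\delta=\operatorname{diam}\{u_1,u_2,u_3\}$. Then*

$$
d^2(v,y)\le\sum_{i=1}^3c_i\,d^2(u_i,y)-\frac{a^2}2\delta^2\qquad\text{for all }y\in X.
$$

*Proof.* With $m$ as in (3), two applications of (2) give

$$
d^2(v,y)\le\sum_{i=1}^3c_i\,d^2(u_i,y)-\frac{c_1c_2}{c_1+c_2}d^2(u_1,u_2)-c_3(c_1+c_2)d^2(m,u_3).
$$

Both subtracted terms have coefficients at least $a^2$. Since $m\in[u_1,u_2]$, we have $\delta\le d(u_1,u_2)+d(m,u_3)$, and so $\delta^2/2\le d^2(u_1,u_2)+d^2(m,u_3)$. ∎

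## 3. Main Results

**Theorem 1.** *Let $D$ be a nonempty closed convex subset of a complete CAT(0) space $X$. Let $f:D\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous, and let $T:D\to D$ and $S:D\to CB(D)$ be nonexpansive. Assume that*

$$
\Omega=F(T)\cap F(S)\cap\operatorname*{argmin}_Df\ne\emptyset,\qquad Sp=\{p\}\quad\text{for all }p\in\Omega.
$$

*Let $x_1\in D$ and let $\{x_n\}$ satisfy (1), where $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n,\beta_n,\gamma_n\ge a>0$, and $\lambda_n\ge\lambda>0$. Then:*

(i) *$\lim_n d(x_n,p)$ exists for every $p\in\Omega$;*

(ii) *$d(x_n,w_n)\to0$;*

(iii) *$d(x_n,Tx_n)\to0$;*

(iv) *$\operatorname{dist}(x_n,Sx_n)\to0$;*

(v) *$d(x_n,J_\lambda x_n)\to0$;*

(vi) *$f(w_n)\to\min f$.*

*Proof.* Recall that $\min f=0$, and put

$$
e_n=2\lambda_nf(w_n)+d^2(x_n,w_n),\qquad\delta_n=\operatorname{diam}\{x_n,p_n,Tp_n\}.
$$

Fix $p\in\Omega$. By (5), $d^2(w_n,p)\le d^2(x_n,p)-e_n$. Since $Tp=p$ and $Sp=\{p\}$,

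$$
d(Tp_n,p)\le d(p_n,p)\le H(Sw_n,Sp)\le d(w_n,p).
$$

Lemma 2 therefore gives

$$
d^2(x_{n+1},p)\le d^2(x_n,p)-2a\,e_n-\frac{a^2}2\delta_n^2. \tag{6}
$$

This proves (i) and shows that $e_n\to0$ and $\delta_n\to0$. Statements (ii) and (vi) follow from the definition of $e_n$ and $\lambda_n\ge\lambda$. The remaining statements follow from

$$
\begin{aligned}
d(x_n,Tx_n)&\le d(x_n,Tp_n)+d(p_n,x_n)\le2\delta_n,\\
\operatorname{dist}(x_n,Sx_n)&\le d(x_n,p_n)+H(Sw_n,Sx_n)\le\delta_n+\sqrt{e_n},\\
d^2(x_n,J_\lambda x_n)&\le2\lambda f(w_n)+d^2(x_n,w_n)\le e_n,
\end{aligned}
$$

where the last line uses $w_n$ as a competitor in the definition of $J_\lambda x_n$. ∎

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that the values of $S$ are compact. Then $\{x_n\}$ Δ-converges to a point of $\Omega$.*

*Proof.* By Theorem 1(i), $\{x_n\}$ is bounded. For a free ultrafilter $\mathcal U$ on $\mathbb N$, put

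$$
\rho(y)=\lim_{\mathcal U}d^2(x_n,y),\qquad y\in X.
$$

The function $\sqrt\rho$ is 1-Lipschitz, and $\rho$ satisfies (4) by (2). Lemma 1 provides $z\in X$ with

$$
\rho(z)+d^2(z,y)\le\rho(y)\qquad\text{for all }y\in X. \tag{7}
$$

In particular, $\rho(y)\le\rho(z)$ forces $y=z$. We use this three times to show that $z\in\Omega$.

First, take $\mu=\lambda$, $x=z$, and $y=w_n$ in (5), and pass to the limit along $\mathcal U$. By (ii) and (vi),

$$
2\lambda f(J_\lambda z)+\rho(J_\lambda z)\le\rho(z).
$$

Since $f\ge0$, this gives $z=J_\lambda z\in D$, and then $f(z)=0$.

Second, $d(x_n,Tz)\le d(x_n,Tx_n)+d(x_n,z)$. By (iii), $\rho(Tz)\le\rho(z)$, so $Tz=z$.

Third, let $y_n$ be a point of the compact set $Sz$ nearest to $x_n$, and let $y=\lim_{\mathcal U}y_n\in Sz$. As $H(Sx_n,Sz)\le d(x_n,z)$, we have

$$
d(x_n,y)\le\operatorname{dist}(x_n,Sx_n)+d(x_n,z)+d(y_n,y).
$$

By (iv), $\rho(y)\le\rho(z)$, so $z=y\in Sz$. Hence $z\in\Omega$.

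By (i), the restriction of $\rho$ to $\Omega$ does not depend on $\mathcal U$. Neither, therefore, does its unique minimizer $z$. Given any subsequence $\{x_{n_k}\}$, choose $\mathcal U$ containing its index set. Then (i) and (7) yield

$$
\lim_kd^2(x_{n_k},z)+d^2(z,y)\le\rho(y)\le\limsup_kd^2(x_{n_k},y)\qquad\text{for all }y\in X.
$$

Thus $z$ is the unique asymptotic center of every subsequence. ∎

**Remark 1.**

(i) Theorems 1 and 2 contain Theorems 1 and 2 of [6]. The upper bound on the weights assumed there is automatic, and convexity of the values of $S$ is not used.

(ii) Lemmas 1–5 of [6] are the existence of Δ-convergent subsequences, the location of asymptotic centers in closed convex sets, a comparison of the centers of a sequence and a subsequence, the demiclosedness principle, and the resolvent identity. None is invoked here, nor is the nonexpansiveness of $J_\mu$. The resolvent inequality, Lemma 6 of [6], is proved as (5), by the same lemma that produces the limit $z$. Lemma 7 of [6] is replaced by our Lemma 2.

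(iii) The proof also needs less than the arguments in [3, 4], which treat iterations without a multivalued mapping. Both invoke a separate convergence criterion for Fejér monotone sequences. In addition, [3] uses weak lower semicontinuity of $f$, while [4] uses an estimate comparing resolvents with different parameters. Here a second use of (5), with the iterate as the test point, shows at once that $z$ lies in $D$ and minimizes $f$.

(iv) The ultrafilter removes a difficulty specific to $S$. Passing to a convergent subsequence of $\{y_n\}$ could change the asymptotic center, so a sequential proof first extracts a subsequence whose center is stable. Taking $\lim_{\mathcal U}y_n$ leaves $\rho$ and $z$ unchanged.

**Corollary 1.** *Under the assumptions of Theorem 2, if $X$ is a real Hilbert space, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Put $y=z\pm h$ in (7) and expand the squares. This gives $\lim_{\mathcal U}\langle x_n-z,h\rangle=0$ for every $h\in X$ and every free ultrafilter $\mathcal U$. Hence $\langle x_n-z,h\rangle\to0$. ∎

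**Remark 2.** The contribution of this paper is the shorter route to the theorem, and its ingredients are classical. Lemma 1 and inequality (5) are standard [1–3], and Bačák [3] already keeps the function value in the descent estimate. Finding fixed points through uniqueness of an asymptotic center is due to Edelstein [7], and the version for compact-valued mappings to Lim [8] and Goebel [9]. Ultrafilters have been used to prove existence of fixed points of multivalued mappings, for example in [10, 11]. Identifying the limit through convergence of the distances to solutions is Opial's idea [12].

## 4. Numerical Examples

We compute two runs of (1) exactly. Neither is needed for the proofs above.

**Example 1.** Let $X=D$ be the tree formed by three unit segments with a common endpoint $o$, and let $R$ be the isometry that permutes them cyclically. Take $f=0$, $T=R$, $Sx=\{Rx\}$, $\lambda_n=1$, and all weights equal to $1/3$. Then $\Omega=\{o\}$.

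Start at the tip of a segment. The points $x_n,p_n,Tp_n$ lie on different segments at the same distance from $o$, so $m=o$ in (3). Therefore $d(x_n,o)=3^{1-n}$, in agreement with Theorem 2.

The estimate leading to inequality (29) of [6] reads

$$
d^2(x_{n+1},p)\le d^2(x_n,p)-\alpha_n\beta_nd^2(x_n,p_n)-\alpha_n\gamma_nd^2(x_n,Tp_n)-\beta_n\gamma_nd^2(p_n,Tp_n).
$$

For $n=1$ and $p=o$, it would give $1/9\le1-4/3$. It therefore fails in general CAT(0) spaces, and (6) is a valid substitute.

**Example 2.** Corollary 1 of [6] asserts weak convergence to a point of $\Omega$ in Hilbert space when the values of $S$ are only closed and bounded. We show that this is false, so compactness cannot be omitted from Theorem 2 or from our Corollary 1. The construction uses a slowly turning sequence, in the spirit of Genel and Lindenstrauss [13]; compare also [14].

Let $X=D=\mathbb R\times L^2(\mathbb R)$, and let $g_t$ be the function $s\mapsto e^{-2(s-t)^2}$ normalized in $L^2$. Then $\langle g_t,g_\tau\rangle=e^{-(t-\tau)^2}$, and $g_t\rightharpoonup0$ as $t\to\infty$. Define

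$$
t_n=\sum_{j=1}^{n-1}\frac1j,\qquad r_n=\exp\Big(-2\sum_{j=1}^{n-1}\frac1{j^2}\Big),\qquad x_n=(1,r_ng_{t_n}),\qquad p_n=2x_{n+1}-x_n.
$$

Then $r_n\to r>0$, and both $x_n$ and $p_n$ converge weakly to $(1,0)$. Moreover,

$$
\|p_n\|^2-\|x_n\|^2=4r_nr_{n+1}\big(e^{-2/n^2}-e^{-1/n^2}\big)
$$

is negative and tends to $0$. Thus the vectors $k_n=p_n/\|x_n\|$ satisfy $\|k_n\|<1$ and $\|k_n\|\to1$, while their weak limit has norm $(1+r^2)^{-1/2}<1$. They have no norm-convergent subsequence, so $K=\{k_n:n\ge1\}$ is a closed set contained in the open unit ball.

Put $Sx=\|x\|K$. Its values are closed and bounded, and $H(Sx,Sy)\le\big|\|x\|-\|y\|\big|\le\|x-y\|$. Also $F(S)=\{0\}$ and $S0=\{0\}$. Take $f=0$, $T$ the identity, $\lambda_n=1$, $\alpha_n=1/2$, and $\beta_n=\gamma_n=1/4$. Then $w_n=x_n$, $p_n\in Sw_n$, and $x_{n+1}=(x_n+p_n)/2$, so all assumptions of Theorem 1 hold. Nevertheless, $x_n\rightharpoonup(1,0)\notin\Omega=\{0\}$.

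## References

[1] J. Jost, "Convex functionals and generalized harmonic maps into spaces of nonpositive curvature," *Commentarii Mathematici Helvetici*, vol. 70, pp. 659–673, 1995.

[2] U. F. Mayer, "Gradient flows on nonpositively curved metric spaces and harmonic maps," *Communications in Analysis and Geometry*, vol. 6, pp. 199–253, 1998.

[3] M. Bačák, "The proximal point algorithm in metric spaces," *Israel Journal of Mathematics*, vol. 194, pp. 689–701, 2013.

[4] L. Leuştean, A. Nicolae, and A. Sipoş, "An abstract proximal point algorithm," *Journal of Global Optimization*, vol. 72, pp. 553–577, 2018.

[5] S. Suantai and W. Phuengrattana, "Proximal point algorithms for a hybrid pair of nonexpansive single-valued and multi-valued mappings in geodesic metric spaces," *Mediterranean Journal of Mathematics*, vol. 14, 2017.

[6] S. Weng, D. Wu, and Z. Chao, "A modified proximal point algorithm and some convergence results," *Journal of Mathematics*, vol. 2021, 2021.

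[7] M. Edelstein, "The construction of an asymptotic center with a fixed-point property," *Bulletin of the American Mathematical Society*, vol. 78, pp. 206–208, 1972.

[8] T.-C. Lim, "A fixed point theorem for multivalued nonexpansive mappings in a uniformly convex Banach space," *Bulletin of the American Mathematical Society*, vol. 80, pp. 1123–1126, 1974.

[9] K. Goebel, "On a fixed point theorem for multivalued nonexpansive mappings," *Annales Universitatis Mariae Curie-Skłodowska, Sectio A*, vol. 29, pp. 69–72, 1975.

[10] S. Dhompongsa, A. Kaewkhao, and B. Panyanak, "Lim's theorems for multivalued mappings in CAT(0) spaces," *Journal of Mathematical Analysis and Applications*, vol. 312, pp. 478–487, 2005.

[11] S. Dhompongsa and N. Nanan, "Fixed point theorems by ways of ultra-asymptotic centers," *Abstract and Applied Analysis*, vol. 2011, Article ID 826851, 2011.

[12] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

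[13] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

[14] H. H. Bauschke and T. T. Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," arXiv:2605.25491, 2026.
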